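# THE LIMITING MIXING DISTRIBUTION OF A DIRICHLET POSTERIOR FROM QUANTAL RESPONSES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Given quantal responses at $r$ fixed doses, the cell probabilities of a Dirichlet process have a multivariate beta posterior with a random parameter vector. Bhattacharya (1981) proved that this vector is asymptotically normal when the prior mass of each cell and the sample sizes are proportional to $N$ and the response counts are within $O(N^{1/2})$ of their prior means. He also found recursions for the limiting mean and covariance. His proof rests on diffusion limits of Markov chains. We prove the same theorem, recursions included, from the normal approximation to the gamma distribution. We first find the limiting posterior of the cell probabilities themselves, and then obtain the limit for the parameter vector by dividing one characteristic function by another.

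*Key words and phrases.* Quantal response, mixture of Dirichlet processes, asymptotic normality, deconvolution.

## 1. Introduction

Suppose that tolerances to a drug have an unknown cdf $F$, and that $N\alpha_j$ subjects receive the dose $x_j$, where $x_1<\cdots<x_r$. We learn only that $m_j$ of them have tolerance at most $x_j$ and that the other $n_j=N\alpha_j-m_j$ do not. Let $\boldsymbol\theta=(\theta_1,\dots,\theta_{r+1})'$ be the probabilities which $F$ gives to the cells cut out by the doses. Under the Dirichlet process prior of Ferguson (1973), $\boldsymbol\theta$ has a multivariate beta (Dirichlet) distribution $\mathrm{Be}(\mathbf c)$. We assume that every $c_l$ is positive.

Antoniak (1974) showed that the posterior is a mixture. After the first $j$ doses it has the form $\mathrm{Be}(\boldsymbol\nu_j)$ with $\boldsymbol\nu_j$ random. Bhattacharya (1981) described $\boldsymbol\nu_j$ by Markov chains (his Theorem 1) and proved its asymptotic normality (his Theorem 3). For the latter he applied a theorem of Stroock and Varadhan (1969) to each chain and solved the limiting stochastic differential equations. He then joined successive chains, using asymptotics for ratios of gamma functions and uniformity of the diffusion limit in the starting point. Later, Dickey, Jiang and Kadane (1987) treated exact calculation with such posteriors, and Gelfand and Kuo (1991) treated Gibbs sampling. We know of no other proof of the limit theorem.

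The proof given here starts from $\boldsymbol\theta$, whose posterior is easy to handle: it is an asymptotically normal prior multiplied by bounded binomial likelihoods. The fluctuation of $\boldsymbol\theta$ is the sum of a multiple of the fluctuation of $\boldsymbol\nu_j$ and the fluctuation of a beta vector about its mean. The second term is asymptotically normal and independent of the first, so it can be cancelled. For covariances, this is the decomposition into between- and within-imputation variance used by Rubin (1987). For distributions, it reverses the usual passage from marginal and conditional limits to a joint limit, as in Sethuraman (1961). No limit theorem for processes is needed, and the probabilities $P[\boldsymbol\nu_j=\mathbf a]$ are never estimated.

Section 2 rederives the exact description of $\boldsymbol\nu_j$ (Theorem 1). Section 3 gives the limit for $\boldsymbol\theta$ (Theorem 2) and deduces Bhattacharya's limit theorem (Theorem 3). Remarks 2 and 3 deal with some misprints in the original statement and with points other than the doses.

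## 2. Exact distribution of the random parameter vector

Vectors are columns, a prime denotes transposition, $\mathbf e_l$ is the $l$th coordinate vector, and $\mathbf u_j=\mathbf e_1+\cdots+\mathbf e_j$. Write $a_J=\sum_{l\in J}a_l$ and $|\mathbf a|=\sum_l a_l$. The sample sizes $N\alpha_j$ are nonnegative integers. Let

$$g_{\mathbf a}(\boldsymbol\theta)=\Gamma(|\mathbf a|)\prod_l\frac{\theta_l^{a_l-1}}{\Gamma(a_l)},\qquad L_j(\boldsymbol\theta)=(\mathbf u_j'\boldsymbol\theta)^{m_j}(1-\mathbf u_j'\boldsymbol\theta)^{n_j}$$

be the $\mathrm{Be}(\mathbf a)$ density and the likelihood at the $j$th dose. The posterior density given $m_1,\dots,m_j$ is proportional to $g_{\mathbf c}L_1\cdots L_j$.

Like Bhattacharya, we start from $\theta_lg_{\mathbf a}=(a_l/|\mathbf a|)g_{\mathbf a+\mathbf e_l}$. Summing over $l\in J$ gives

$$\theta_J\,g_{\mathbf a}=\frac{a_J}{|\mathbf a|}\sum_{l\in J}\frac{a_l}{a_J}\,g_{\mathbf a+\mathbf e_l}.\tag{1}$$

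A *$J$-step* moves from $\mathbf a$ to $\mathbf a+\mathbf e_l$ with probability $a_l/a_J$, $l\in J$. With $J=\{1,\dots,j\}$, the *$j$th chain* makes $m_j$ $J$-steps and then $n_j$ $J^c$-steps, and we put

$$\Psi_j(\mathbf a)=\frac{\Gamma(a_J+m_j)\,\Gamma(a_{J^c}+n_j)}{\Gamma(a_J)\,\Gamma(a_{J^c})}.$$

**Theorem 1** (Bhattacharya). *Let $\boldsymbol\nu_0=\mathbf c$. For $1\le j\le r$, start the $j$th chain at $\mathbf a$ with probability proportional to $P[\boldsymbol\nu_{j-1}=\mathbf a]\Psi_j(\mathbf a)$, and let $\boldsymbol\nu_j$ be its final state. Then $|\boldsymbol\nu_j|=|\mathbf c|+N(\alpha_1+\cdots+\alpha_j)$, and the posterior of $\boldsymbol\theta$ given $m_1,\dots,m_j$ is $\mathrm{Be}(\boldsymbol\nu_j)$, meaning that its density is $Eg_{\boldsymbol\nu_j}$.*

**Proof.** Whatever its outcome, a $J$-step adds one to $a_J$ and to $|\mathbf a|$ and leaves $a_{J^c}$ unchanged. This gives the value of $|\boldsymbol\nu_j|$. It also shows that when (1) is applied $m_j$ times with $J$ and $n_j$ times with $J^c$, the factors in front of the sums do not depend on the path. Hence

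$$L_j\,g_{\mathbf a}=\frac{\Gamma(|\mathbf a|)}{\Gamma(|\mathbf a|+N\alpha_j)}\,\Psi_j(\mathbf a)\,E[g_{\boldsymbol\nu_j}\mid\text{the $j$th chain starts at }\mathbf a].$$

Average over the distribution of $\boldsymbol\nu_{j-1}$. Since $|\boldsymbol\nu_{j-1}|$ is constant, $L_j\,Eg_{\boldsymbol\nu_{j-1}}$ is proportional to $Eg_{\boldsymbol\nu_j}$, and induction on $j$ finishes the proof. ∎

**Remark 1.** Section 3 uses only that the posterior is a beta mixture with the stated value of $|\boldsymbol\nu_j|$. This much can be seen by expanding $L_1\cdots L_j$ as a homogeneous polynomial in $\theta_1,\dots,\theta_{r+1}$. The chains serve only to identify our $\boldsymbol\nu_j$ with Bhattacharya's.

## 3. Asymptotics

Fix $\alpha_0>0$, $\alpha_1,\dots,\alpha_r\ge0$ and a probability vector $\mathbf p$ with positive coordinates. Take $\mathbf c=N\alpha_0\mathbf p$ and let $N\to\infty$. Put

$$A_j=\alpha_0+\cdots+\alpha_j,\qquad P_j=\mathbf u_j'\mathbf p,\qquad Q_j=1-P_j,\qquad V_j^{(N)}=N^{-1/2}(m_j-N\alpha_jP_j),$$

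so that $|\boldsymbol\nu_j|=NA_j$. For a probability vector $\mathbf x$ let $K(\mathbf x)=\mathrm{Diag}(\mathbf x)-\mathbf x\mathbf x'$, and write $K=K(\mathbf p)$. Normal distributions $\mathcal N(\cdot,\cdot)$ may be singular, and $\to_w$ denotes convergence in distribution.

The first lemma is classical. It will be applied both to the prior and to the components of the posterior mixture.

**Lemma 1.** *If $\boldsymbol\theta\sim\mathrm{Be}(\mathbf a_N)$ and $\mathbf a_N/N\to A\mathbf p$ with $A>0$, then*

$$N^{1/2}(\boldsymbol\theta-\mathbf a_N/|\mathbf a_N|)\to_w\mathcal N(\mathbf 0,K/A).$$

**Proof.** Write $\boldsymbol\theta=\mathbf G/|\mathbf G|$, where the $G_l$ are independent gamma variables with shapes $a_{N,l}$ and scale one. By the normal approximation to the gamma distribution, $\boldsymbol\xi=N^{-1/2}(\mathbf G-\mathbf a_N)\to_w\mathcal N(\mathbf 0,A\,\mathrm{Diag}(\mathbf p))$. In particular $|\mathbf G|/N\to A$ in probability. With $\bar{\mathbf a}=\mathbf a_N/|\mathbf a_N|\to\mathbf p$ and $\mathbf 1=(1,\dots,1)'$,

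$$N^{1/2}(\boldsymbol\theta-\bar{\mathbf a})=(N/|\mathbf G|)(I-\bar{\mathbf a}\mathbf 1')\boldsymbol\xi .$$

Now use Slutsky's theorem and $(I-\mathbf p\mathbf 1')\mathrm{Diag}(\mathbf p)(I-\mathbf 1\mathbf p')=K$. ∎

The next lemma takes the place of the diffusion argument.

**Lemma 2.** *Fix $A>0$. For each $N$, let $\boldsymbol\nu$ be a random vector with positive coordinates and $|\boldsymbol\nu|=NA$, and given $\boldsymbol\nu$ let $\boldsymbol\theta\sim\mathrm{Be}(\boldsymbol\nu)$. If $\boldsymbol\eta=N^{1/2}(\boldsymbol\theta-\mathbf p)\to_w\mathcal N(\mathbf b,C)$, then*

$$\mathbf Z=N^{-1/2}(\boldsymbol\nu-NA\mathbf p)\to_w\mathcal N(A\mathbf b,\;A^2C-AK).$$

**Proof.** Put $\bar{\boldsymbol\nu}=\boldsymbol\nu/(NA)=E(\boldsymbol\theta\mid\boldsymbol\nu)$ and $\mathbf W=AN^{1/2}(\boldsymbol\theta-\bar{\boldsymbol\nu})$, so that $A\boldsymbol\eta=\mathbf Z+\mathbf W$. Since $\boldsymbol\theta$ is bounded and tends to $\mathbf p$ in probability, Jensen's inequality gives

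$$E\|\bar{\boldsymbol\nu}-\mathbf p\|\le E\|\boldsymbol\theta-\mathbf p\|\to0.$$

We can therefore choose $\varepsilon_N\to0$ with $P[\|\bar{\boldsymbol\nu}-\mathbf p\|\le\varepsilon_N]\to1$.

Fix $\mathbf s\in\mathbb R^{r+1}$. Lemma 1 applies along every sequence of values of $\boldsymbol\nu$ with $\|\bar{\boldsymbol\nu}-\mathbf p\|\le\varepsilon_N$. Hence $E(e^{i\mathbf s'\mathbf W}\mid\boldsymbol\nu)\to e^{-A\mathbf s'K\mathbf s/2}$ uniformly over such values and so, being bounded, in $L^1$. As $\mathbf Z$ is a function of $\boldsymbol\nu$,

$$Ee^{iA\mathbf s'\boldsymbol\eta}=E\big[e^{i\mathbf s'\mathbf Z}E(e^{i\mathbf s'\mathbf W}\mid\boldsymbol\nu)\big]=e^{-A\mathbf s'K\mathbf s/2}\,Ee^{i\mathbf s'\mathbf Z}+o(1).$$

Dividing by the nonzero factor, we get

$$Ee^{i\mathbf s'\mathbf Z}\to\exp\{iA\mathbf s'\mathbf b-\tfrac12\mathbf s'(A^2C-AK)\mathbf s\}.$$

The limit has modulus at most one for all $\mathbf s$, so $A^2C-AK$ is nonnegative definite. Lévy's continuity theorem gives the result. ∎

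We now check that the posterior satisfies the hypothesis of Lemma 2. This is an elementary statement of Bernstein–von Mises type. Its proof passes a bounded weight through a weak limit and reads the limiting weight as a noisy observation. Bhattacharya used these two devices for the weights $\Psi_j$; here the weight is a binomial likelihood.

**Theorem 2.** *Suppose that $V_j^{(N)}\to V_j\in\mathbb R$ for each $j$. Then the posterior distribution of $\boldsymbol\eta=N^{1/2}(\boldsymbol\theta-\mathbf p)$ given $m_1,\dots,m_j$ converges weakly to $\mathcal N(\mathbf b_j,C_j)$, where $\mathbf b_0=\mathbf 0$, $C_0=K/\alpha_0$, and*

$$\mathbf b_j=\mathbf b_{j-1}+\frac{(V_j-\alpha_j\mathbf u_j'\mathbf b_{j-1})\,C_{j-1}\mathbf u_j}{P_jQ_j+\alpha_j\mathbf u_j'C_{j-1}\mathbf u_j},\qquad 
C_j=C_{j-1}-\frac{\alpha_j\,C_{j-1}\mathbf u_j\mathbf u_j'C_{j-1}}{P_jQ_j+\alpha_j\mathbf u_j'C_{j-1}\mathbf u_j}.\tag{2}$$

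**Proof.** The case $j=0$ is Lemma 1. Suppose that the posterior $H_N$ of $\boldsymbol\eta$ after $j-1$ doses converges weakly to $H=\mathcal N(\mathbf b_{j-1},C_{j-1})$. If $\alpha_j=0$, then $V_j=0$ and nothing changes, so let $\alpha_j>0$.

For large $N$, the proportion $\hat P=m_j/(N\alpha_j)=P_j+N^{-1/2}V_j^{(N)}/\alpha_j$ lies in $(0,1)$. It maximizes $\phi_N(x)=\hat P\log x+(1-\hat P)\log(1-x)$. At $\boldsymbol\eta=\mathbf t$, the ratio of $L_j$ to its maximum is thus

$$\ell_N(\mathbf t)=\exp\big\{N\alpha_j[\phi_N(P_j+N^{-1/2}\mathbf u_j'\mathbf t)-\phi_N(\hat P)]\big\}\le1,$$

which we take to be zero if $P_j+N^{-1/2}\mathbf u_j'\mathbf t\notin(0,1)$. The first derivative of $\phi_N$ vanishes at $\hat P$. The second derivative, $-\hat P/x^2-(1-\hat P)/(1-x)^2$, tends to $-1/(P_jQ_j)$ as $N\to\infty$ and $x\to P_j$. Taylor's formula at $\hat P$ therefore gives, uniformly on compact sets,

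$$\ell_N(\mathbf t)\to\ell(\mathbf t)=\exp\Big\{-\frac{\alpha_j}{2P_jQ_j}\Big(\mathbf u_j'\mathbf t-\frac{V_j}{\alpha_j}\Big)^2\Big\}.$$

Since $\{H_N\}$ is tight and $0\le\ell_N,\ell\le1$, we have $\int f\ell_N\,dH_N\to\int f\ell\,dH$ for every bounded continuous $f$. Also $\int\ell\,dH>0$. So the next posterior, $\ell_N\,dH_N/\int\ell_N\,dH_N$, converges weakly to $\ell\,dH/\int\ell\,dH$.

By Bayes' formula, this limit is the conditional law of $\mathbf X\sim H$ given $\mathbf u_j'\mathbf X+\epsilon=V_j/\alpha_j$, where $\epsilon\sim\mathcal N(0,P_jQ_j/\alpha_j)$ is independent of $\mathbf X$. That law is normal, and the regression formulas for its mean and covariance are (2). ∎

Theorem 2 and Lemma 2 already show that $\boldsymbol\nu_j$ is asymptotically normal. It remains to put the parameters in Bhattacharya's form. Split $\mathbf p$ after its $j$th coordinate as $\mathbf p=(P_j\boldsymbol\lambda_j;\,Q_j\boldsymbol\mu_j)$, and set

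$$\mathbf w_j=(\boldsymbol\lambda_j;\,-\boldsymbol\mu_j),\qquad D_j=\begin{bmatrix}P_jK(\boldsymbol\lambda_j)&0\\0&Q_jK(\boldsymbol\mu_j)\end{bmatrix}.$$

Then

$$\mathbf u_j'\mathbf w_j=1,\qquad K\mathbf u_j=P_jQ_j\mathbf w_j,\qquad D_j=K-P_jQ_j\mathbf w_j\mathbf w_j'.\tag{3}$$

The first two identities are immediate. The third holds because $\mathbf p\mathbf p'+P_jQ_j\mathbf w_j\mathbf w_j'$ is block diagonal, with blocks $P_j\boldsymbol\lambda_j\boldsymbol\lambda_j'$ and $Q_j\boldsymbol\mu_j\boldsymbol\mu_j'$.

**Theorem 3** (Bhattacharya). *Let the prior be $\mathrm{Be}(N\alpha_0\mathbf p)$, and suppose that each $V_j=V_j^{(N)}$ stays bounded. For $1\le j\le r$, the posterior of $\boldsymbol\theta$ after $j$ doses is $\mathrm{Be}(\boldsymbol\nu_j)$, and $\mathbf Z_j=N^{-1/2}(\boldsymbol\nu_j-NA_j\mathbf p)$ satisfies*

$$\mathbf Z_j-\mathbf M_j\to_w\mathcal N(\mathbf 0,\Sigma_j).$$

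*Here $\mathbf M_0=\mathbf 0$, $\Sigma_0=0$ and, with $\delta_j=A_jA_{j-1}P_jQ_j+\alpha_j\mathbf u_j'\Sigma_{j-1}\mathbf u_j$,*

$$\hat{\mathbf M}_j=\mathbf M_{j-1}+\frac{A_{j-1}V_j-\alpha_j\mathbf u_j'\mathbf M_{j-1}}{\delta_j}\,\Sigma_{j-1}\mathbf u_j,\qquad
\hat\Sigma_j=\Sigma_{j-1}-\frac{\alpha_j}{\delta_j}\,\Sigma_{j-1}\mathbf u_j\mathbf u_j'\Sigma_{j-1},\tag{4}$$

$$A_{j-1}\mathbf M_j=A_j\hat{\mathbf M}_j+(A_{j-1}V_j-\alpha_j\mathbf u_j'\hat{\mathbf M}_j)\mathbf w_j,\tag{5}$$

$$A_{j-1}^2\Sigma_j=\alpha_jA_jA_{j-1}D_j+A_j^2\hat\Sigma_j-\alpha_jA_jS_j+\alpha_j^2T_j,\tag{6}$$

*where $S_j=\hat\Sigma_j\mathbf u_j\mathbf w_j'+\mathbf w_j\mathbf u_j'\hat\Sigma_j$ and $T_j=(\mathbf u_j'\hat\Sigma_j\mathbf u_j)\mathbf w_j\mathbf w_j'$. In particular, $\mathbf M_1=V_1\mathbf w_1$ and $\alpha_0^2\Sigma_1=\alpha_0\alpha_1A_1D_1$.*

**Proof.** Suppose first that the $V_j^{(N)}$ converge, and let $V_j$ stand for the limits. By Theorems 1 and 2 and Lemma 2, $\mathbf Z_j\to_w\mathcal N(\mathbf M_j,\Sigma_j)$ with

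$$\mathbf M_j=A_j\mathbf b_j,\qquad\Sigma_j=A_j^2C_j-A_jK.\tag{7}$$

Both vanish for $j=0$. Each $\Sigma_j$ is nonnegative definite, so each $\delta_j$ is positive. We check that the quantities (7) satisfy (5) and (6).

Write $A=A_{j-1}$, $B=A_j$, $q=P_jQ_j$, $\mathbf M=\mathbf M_{j-1}$ and $\Sigma=\Sigma_{j-1}$. Drop the index $j$ from the other symbols, except $\mathbf M_j$ and $\Sigma_j$, so that $B=A+\alpha$. Put

$$\mathbf y=\Sigma\mathbf u,\qquad\tau=\mathbf u'\mathbf y,\qquad\mathbf h=\mathbf y+Aq\mathbf w,\qquad\rho=AV-\alpha\mathbf u'\mathbf M.$$

By (3) and (7), $A^2C_{j-1}\mathbf u=\mathbf h$ and $A^2(q+\alpha\mathbf u'C_{j-1}\mathbf u)=ABq+\alpha\tau=\delta$. So (2) becomes

$$A\mathbf M_j=B(\mathbf M+\rho\mathbf h/\delta),\qquad A^2\Sigma_j=\alpha ABK+B^2(\Sigma-\alpha\mathbf h\mathbf h'/\delta).\tag{8}$$

Let $\kappa=1-\alpha\tau/\delta=ABq/\delta$. Then (4) gives $AV-\alpha\mathbf u'\hat{\mathbf M}=\kappa\rho$ and $\hat\Sigma\mathbf u=\kappa\mathbf y$. The right side of (5) is therefore

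$$B(\mathbf M+\rho\mathbf y/\delta)+\kappa\rho\mathbf w=B(\mathbf M+\rho\mathbf h/\delta).$$

Using (3), and then $ABq-\alpha\kappa\tau=(ABq)^2/\delta$, the right side of (6) is

$$\begin{aligned}
&\alpha AB(K-q\mathbf w\mathbf w')+B^2(\Sigma-\alpha\mathbf y\mathbf y'/\delta)-\alpha B\kappa(\mathbf y\mathbf w'+\mathbf w\mathbf y')+\alpha^2\kappa\tau\,\mathbf w\mathbf w'\\
&\qquad=\alpha ABK+B^2\Sigma-\frac{\alpha B^2}{\delta}\big[\mathbf y\mathbf y'+Aq(\mathbf y\mathbf w'+\mathbf w\mathbf y')+A^2q^2\mathbf w\mathbf w'\big].
\end{aligned}$$

The bracket is $\mathbf h\mathbf h'$. Both right sides thus agree with (8), which proves (5) and (6).

Finally, let the $V_j^{(N)}$ be merely bounded. In (4)–(6), $\Sigma_j$ does not involve them and $\mathbf M_j$ is a fixed linear function of them. Every subsequence has a further subsequence along which they all converge, and along it $\mathbf Z_j-\mathbf M_j\to_w\mathcal N(\mathbf 0,\Sigma_j)$ by the first case. Hence the whole sequence converges. ∎

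**Remark 2.** Bhattacharya (1981) states the recursions partly in coordinates. The coordinates of $\mathbf Z_{j-1}$ sum to zero, so the rows of $\Sigma_{j-1}$ and of $\hat\Sigma_j=(\hat\sigma_{j,il})$ do too. Thus $\sum_{l\le j}\hat\sigma_{j,il}=-\sum_{l>j}\hat\sigma_{j,il}$. With this relation, (4)–(6) are his formulas after four misprints are corrected:

- In $M_{1,i}$, $\mu_{1i}$ should be $\mu_{1,i-1}$.
- In the second line of $s_{j,ii'}$, the two ranges of summation should be exchanged.
- In the third line of $s_{j,ii'}$, $\lambda_{j,i-j}$ should be $\mu_{j,i-j}$.
- In $t_{j,ii'}$, each $\sigma$ should be $\hat\sigma$.

His own argument leads to the corrected formulas. For a starting vector $\mathbf z$ with coordinate sum zero, the conditional mean in his Theorem 2 is $A_{j-1}^{-1}R\mathbf z+V_j\mathbf w_j$, where $R=A_jI-\alpha_j\mathbf w_j\mathbf u_j'$. The last three terms of (6) are the expansion of $R\hat\Sigma_jR'$.

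**Remark 3.** We have allowed $\alpha_j=0$ for $j\ge1$ throughout. A point which is not a dose may therefore be inserted as a dose with no subjects and with $V_j=0$. Theorems 1–3 then describe the posterior of $F$ on any finite set containing the doses, provided each resulting cell has positive prior mass. This covers the extensions in Remarks 1 and 2 of Bhattacharya (1981).
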